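# An exact threshold for metric variation and inexactness in a proximal heavy ball line-search algorithm for convex problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm Phila of Bonettini, Prato and Rebegoldi accepts steplengths and inertial parameters chosen freely in prescribed intervals, any metric with spectrum in $[1/\mu,\mu]$, and a relative error $\tau$ in the proximal step. We determine how much of this freedom is compatible with the classical guarantees for convex composite problems with a minimizer and a Lipschitz gradient. Let $\mu$ and $\tau$ be replaced by nonincreasing sequences. Then weak convergence on all such problems in Hilbert space, a dimension-free bound on the iterates, and a dimension-free $O(1/k)$ rate are each equivalent to
$$\sum_k\frac{(\mu_k-1)^2+\tau_k}{k+1}<\infty .$$
If the series diverges, there is a single least squares problem on which admissible metrics and errors drive the iterates to infinity, whatever rule selects the steplength and the inertia. If it converges, the guarantees hold for any upper bound on the inertia, even one larger than 1. In particular, $\mu_k=1+(\log(k+2))^{-p}$ with exact proximal steps is safe exactly when $p>1/2$, whereas the usual theory asks for $\sum_k(\mu_k-1)<\infty$.

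**Keywords** Forward-backward methods · Variable metric · Inertial methods · Relative errors · Lower bounds

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathcal H} f(x)\equiv f_0(x)+f_1(x),\tag{1}$$
where $\mathcal H$ is a real Hilbert space, both terms are convex, $\nabla f_0$ is Lipschitz continuous and a minimizer exists. The method Phila, introduced in [4] for $\mathcal H=\mathbb R^n$, performs the iteration
$$\tilde y_k\approx\operatorname{prox}^{D_k}_{\alpha_kf_1}\big(x_k-\alpha_kD_k^{-1}\nabla f_0(x_k)+\beta_k(x_k-x_{k-1})\big),\qquad x_{k+1}=x_k+\lambda_k(\tilde y_k-x_k),\tag{2}$$
where $\lambda_k$ comes from a line-search on a merit function.

The appeal of the method is that it asks very little of its parameters. The scalars $\alpha_k,\beta_k$ range over prescribed intervals, $D_k$ is any matrix with spectrum in $[1/\mu,\mu]$, and the proximal subproblem is solved to a fixed relative tolerance $\tau$. By [4, Theorem 13], the iterates converge if they are bounded and a Kurdyka–Łojasiewicz (KL) property holds, even for nonconvex $f_0$.

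On convex problems the plain forward-backward method offers more. Its iterates stay in a ball determined by the starting point, they converge weakly, and the error is $O(1/k)$ with a constant independent of the dimension. We ask how much freedom Phila can keep while enjoying the same guarantees.

**Contribution.** We let $\mu$ and $\tau$ depend on $k$ in a nonincreasing way and put
$$\varepsilon_k=\max\{\mu_k-1,\sqrt{\tau_k}\},\qquad S_N=\sum_{k=0}^{N-1}\frac{\varepsilon_k^2}{k+1}.\tag{3}$$
We prove two bounds, which match up to the values of the constants $c,C>0$.

* *Lower bound* (Theorem 8). If $S_\infty=\infty$, there is an infinite dimensional least squares problem on which every rule for $\alpha_k,\beta_k$ admits a run with $\|x_N-x^*\|\ge c\exp(cS_N)$ for all $N$. For rules with $\beta_k\le\bar\beta<1$, a quadratic in $\log_2N+O(1)$ variables gives the same distance at step $N$, and an error of at least $c\exp(cS_N)/N$.
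* *Upper bound* (Theorem 3). For normalized initial data, every run satisfies $\|x_N-x^*\|^2+N(f(x_N)-f^*)\le C\exp(CS_N)$. The inertial parameters may exceed 1.

Hence $S_\infty<\infty$ is the exact condition for each of the three guarantees (Corollary 10). The original algorithm, with fixed $\mu>1$ or $\tau>0$, has none of them. These negative statements concern Hilbert spaces and dimension-free estimates. They do not assert divergence on any single problem in $\mathbb R^n$.

**Related work.** The standard convex theory of variable metric forward-backward methods rests on quasi-Fejér monotonicity. It compares consecutive metrics up to summable factors [2, 5, 11], and it remains in use for learned metrics [12]. When $D_k$ is chosen freely with spectrum in $[1/\mu_k,\mu_k]$, this leads to the requirement $\sum_k(\mu_k-1)<\infty$, see [2, 3, 6]. Our condition is much weaker for such free choices. It does not contain the result of [5], which also covers monotone metrics that converge arbitrarily slowly.

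Rockafellar's relative criterion for the proximal point method [10] asks for summable relative errors, which here would read $\sum_k\sqrt{\tau_k}<\infty$. The closest negative result that we know is due to Gárciga Otero, Iusem and Svaiter [7]: a constant relative error can destroy the convergence of that method for minimization in infinite dimension. Our lower bound covers every nonincreasing schedule beyond the threshold, both sources of perturbation, and every inertial rule.

With fixed bounds, an $O(1/k)$ rate is known for non-inertial methods, with a constant involving the size of the initial sublevel set [8]. Theorem 8 shows that for Phila such a quantity cannot be replaced by the initial distance and function gap. Worst-case bounds for relatively inexact gradient descent are studied in [13].

Our upper bound starts from the scalar recursion of Alvarez and Attouch [1], whose argument needs $\sup_k\beta_k<1$. Most of Sect. 4 is devoted to removing this restriction by means of the line-search. This matters because the imaging experiments in [4] allow $\beta_k$ up to $1.5$.

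**Paper organization.** Section 2 fixes the notation and Sect. 3 recalls the algorithm. The upper bound is proved in Sect. 4. The lower bound and its consequences are in Sect. 5, and Sect. 6 lists some open points.

## 2 Preliminaries

### 2.1 Notations

For $\mu\ge1$, $\mathcal M_\mu$ is the set of self-adjoint operators on $\mathcal H$ with spectrum in $[1/\mu,\mu]$. We write $\|x\|_D^2=\langle x,Dx\rangle$ and $r^+=\max\{r,0\}$. If $D\in\mathcal M_\mu$, then $\|D^{-1}-I\|\le\mu-1$.

A *constant* is a positive number depending only on the Lipschitz constant $L$ of $\nabla f_0$ and on the inputs $\delta,\sigma,\gamma,\alpha_{\min},\alpha_{\max},\beta_{\max},\mu_0,\tau_0$ of Algorithm 1. The letters $c,C$ denote constants which may change from line to line.

### 2.2 Weak convergence

We use Opial's lemma [9]. Let $X\subset\mathcal H$ be nonempty. Suppose that $\|x_k-z\|$ converges for every $z\in X$ and that all weak sequential cluster points of $\{x_k\}$ lie in $X$. Then $\{x_k\}$ converges weakly to a point of $X$.

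## 3 The algorithm

Set $s_k=x_k-x_{k-1}$ and $\Phi_k=f(x_k)+\frac\gamma2\|s_k\|^2$. The exact proximal point $\hat y_k$ in (2) is the minimizer of
$$h_k(y)=\Big\langle\nabla f_0(x_k)-\frac{\beta_k}{\alpha_k}D_ks_k,\,y-x_k\Big\rangle+\frac{\|y-x_k\|_{D_k}^2}{2\alpha_k}+f_1(y)-f_1(x_k).\tag{4}$$

**Algorithm 1 (Phila with iteration dependent bounds).**

INPUT: $x_{-1}=x_0\in\operatorname{dom}f_1$; $\delta,\sigma\in(0,1)$; $\gamma>0$; $0<\alpha_{\min}\le\alpha_{\max}$; $\beta_{\max}\ge0$; nonincreasing sequences $\mu_k\ge1$ and $\tau_k\ge0$.

FOR $k=0,1,\dots$

STEP 1. Pick $D_k\in\mathcal M_{\mu_k}$, $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $\beta_k\in[0,\beta_{\max}]$.

STEP 2. Find $\tilde y_k$ with
$$h_k(\tilde y_k)-h_k(\hat y_k)\le-\frac{\tau_k}{2}h_k(\tilde y_k).\tag{5}$$

STEP 3. Set $\Delta_k=h_k(\tilde y_k)$, $d_k=\tilde y_k-x_k$ and $\varphi_k(\lambda)=f(x_k+\lambda d_k)+\frac\gamma2\lambda^2\|d_k\|^2$.

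STEP 4. Find the least integer $i\ge0$ with $\min\{\varphi_k(\delta^i),\varphi_k(1)\}\le\Phi_k+\sigma\delta^i\Delta_k$.

STEP 5. Set $\lambda_k=1$ if $\varphi_k(1)\le\varphi_k(\delta^i)$, and $\lambda_k=\delta^i$ otherwise. Set $x_{k+1}=x_k+\lambda_kd_k$.

With $\mu_k\equiv\mu$ and $\tau_k\equiv\tau$ this is [4, Algorithm 1], except that our $\lambda_k$ denotes the step actually taken.

A *run* is any sequence that Algorithm 1 can produce. A *rule* is any way of selecting $\alpha_k,\beta_k$ in their intervals from the problem, the past iterations and $D_k$. The Barzilai–Borwein and Conjugate Gradient-like choices of [4] are examples. Throughout the paper,
$$a_k=\lambda_k\alpha_k,\qquad b_k=\lambda_k\beta_k,\qquad B_{j,k}=\prod_{i=j}^{k-1}b_i\quad(B_{k,k}=1).$$

## 4 Convergence analysis

The following assumptions are in force in this section.

* [A1] $f_1$ is proper, convex and lower semicontinuous.
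* [A2] $f_0$ is continuously differentiable on an open set containing $\overline{\operatorname{dom}f_1}$. On $\operatorname{dom}f_1$ it is convex and has an $L$-Lipschitz gradient.
* [A3] $f$ has a minimizer $x^*$. We write $f^*=f(x^*)$.

The first lemma is essentially [4, Lemmas 9 and 12]. Appendix A proves it in our setting.

**Lemma 1.** *We have $\Delta_k\le0$ and, with $\rho_k=\sqrt{-\Delta_k}$,*
$$\|\hat y_k-x_k\|+\|d_k\|\le C\rho_k,\qquad\|\tilde y_k-\hat y_k\|\le C\sqrt{\tau_k}\,\rho_k,\qquad h_k(\hat y_k)\ge-C\rho_k^2.\tag{6}$$
*The line-search terminates, and there is a constant $\lambda_{\min}$ such that*
$$\lambda_k\ge\lambda_{\min},\qquad\Phi_{k+1}\le\Phi_k-\sigma\lambda_{\min}\rho_k^2.\tag{7}$$

By (6), we can fix a constant $\chi$ with $2\chi\|s_{k+1}\|^2\le\sigma\lambda_{\min}\rho_k^2$. Define
$$F_k=\Phi_k+\chi\|s_k\|^2,\qquad e_k=\sqrt{F_k-F_{k+1}},\qquad\psi_k(z)=\langle s_k,x_k-z\rangle,\qquad a=\lambda_{\min}\alpha_{\min}.$$
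The square root is well defined because $F_k-F_{k+1}\ge\frac12\sigma\lambda_{\min}\rho_k^2+\chi\|s_k\|^2$. Moreover $f(x_k)\le F_k$, $F_0=f(x_0)$ and
$$\|x_k-z\|^2=\|x_{k-1}-z\|^2+2\psi_k(z)-\|s_k\|^2.\tag{8}$$

**Lemma 2.** *There is a constant $K\ge\max\{2,\beta_{\max}\}$ such that, for all $k\ge0$, $m\ge1$ and all $z$ with $f(z)\le F_k$,*

* [H1] $\max\{\|s_k\|,\|s_{k+1}\|\}\le Ke_k$;
* [H2] $\psi_{k+1}(z)\le b_k\psi_k(z)-a(F_k-f(z))+Ke_k^2+K\varepsilon_ke_k\|x_k-z\|$;
* [H3] $F_k-f(z)\le Ke_k(e_k+\|x_k-z\|)$;
* [H4] $e_k^2+\dots+e_{k+m-1}^2\le Kme_k^2$.

*Proof.* It suffices to find a constant for each item. We have $\rho_k+\|s_k\|\le Ce_k$, so (6) gives [H1].

Let $g_k=D_k(\beta_ks_k+x_k-\hat y_k)/\alpha_k$. Then $\|g_k\|\le Ce_k$, and the optimality of $\hat y_k$ reads $g_k-\nabla f_0(x_k)\in\partial f_1(\hat y_k)$. By convexity, then by (4) and (6),
$$\begin{aligned}f(z)&\ge f_0(x_k)+\langle\nabla f_0(x_k),\hat y_k-x_k\rangle+f_1(\hat y_k)+\langle g_k,z-\hat y_k\rangle\\&\ge F_k+\langle g_k,z-x_k\rangle-Ce_k^2.\end{aligned}\tag{9}$$
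This proves [H3]. Next,
$$s_{k+1}=b_ks_k-a_kg_k+\big[a_k(I-D_k^{-1})g_k+\lambda_k(\tilde y_k-\hat y_k)\big],$$
and the bracket has norm at most $C\varepsilon_ke_k$. Insert this in $\psi_{k+1}(z)=\|s_{k+1}\|^2+\langle s_{k+1},x_k-z\rangle$. Then (9) and $a\le a_k\le\alpha_{\max}$ give [H2].

Finally, let $T=F_k-F_{k+m}$. By [H1], $\|x_k-x_{k+m}\|\le C\sqrt{mT}$. So [H3] with $z=x_{k+m}$ yields $T\le Ce_k(e_k+\sqrt{mT})$, which implies [H4]. ∎

We can now state the upper bound.

**Theorem 3.** *Suppose that [A1]–[A3] hold and let $E_0=\|x_0-x^*\|^2+f(x_0)-f^*$. Every run of Algorithm 1 satisfies*
$$\|x_N-x^*\|^2+N\,(f(x_N)-f^*)\le C\exp(CS_N)\,E_0,\qquad N\ge1.$$
*If $S_\infty<\infty$, then $\{x_k\}$ converges weakly to a minimizer and $f(x_k)-f^*=o(1/k)$.*

The difficulty is that the factors $b_k$ in [H2] may exceed 1 and amplify the errors. We control them by using a *later iterate* as the test point $z$. Put $\eta=a/(2K^2)$.

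**Lemma 4.** *Let $k<m$ and $T_k=F_k-F_m$, and suppose that $e_i\ge\omega>0$ for $k\le i<m$. Then*
$$\max\{|\psi_k(x_m)|,|\psi_{k+1}(x_m)|\}\le K^2e_kT_k/\omega.$$
*If also $\varepsilon_ke_k\le\eta\omega$ and $Ke_k^2\le aT_k/4$, then*
$$\psi_{k+1}(x_m)\le b_k\psi_k(x_m)-aT_k/4.$$

*Proof.* Both $\|x_k-x_m\|$ and $\|x_{k+1}-x_m\|$ are at most $K\sum_{i=k}^{m-1}e_i\le KT_k/\omega$. With [H1] this gives the first claim. In [H2] with $z=x_m$ we have $F_k-f(x_m)\ge T_k$, while the last two terms are at most $aT_k/4$ and $aT_k/2$. ∎

The next result shows that the line-search damps the inertia for as long as $e_k$ does not halve.

**Proposition 5.** *Let $\omega=e_p/2>0$. If $e_k\ge\omega$ and $\varepsilon_ke_k\le\eta\omega$ for $p\le k<p+m$, then $B_{p,p+m}\le C\exp(-cm)$.*

*Proof.* Properties [H1]–[H4] are preserved when we shift the indices, divide lengths by $\omega$ and divide function values by $\omega^2$. So let $p=0$ and $\omega=1$. Since $b_k\le K$, we may assume that $m$ exceeds any given constant.

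Write $\psi_k=\psi_k(x_m)$ and $T_k=F_k-F_m$. By [H4] and Lemma 4,
$$m-k\le T_k\le4Km,\qquad|\psi_k|\le Cm^2.$$

*Step 1: no single term $e_k^2$ is of order $m$.* Fix $k<m$ and let $V_i=e_{k-i}^2+\dots+e_k^2$. By [H4], $V_i\le K(i+1)e_{k-i}^2$. Hence $V_{i-1}\le\big(1-\frac1{K(i+1)}\big)V_i$ for $1\le i\le k$, and
$$e_k^2=V_0\le C(k+1)^{-1/K}V_k\le C(k+1)^{1-1/K}\le Cm^{1-1/K}.$$
Let $m'=m-\lceil m^{1-1/(2K)}\rceil$. For $k<m'$ we obtain $Ke_k^2\le aT_k/4$, so Lemma 4 gives
$$\psi_{k+1}\le b_k\psi_k-aT_k/4,\qquad0\le k<m'.\tag{10}$$

*Step 2: a nonpositive $\psi$ forces decay.* Suppose that $\psi_{j-1}\le0$ for some $1\le j\le m'$. By (10), $\psi_k\le-a/4$ for $j\le k\le m'$. For $j\le k<m'$, (10) and Lemma 4 yield
$$b_k|\psi_k|\le|\psi_{k+1}|-\frac{aT_k}4\le|\psi_{k+1}|\exp\Big(-\frac a{4K^2e_k}\Big).$$
Since $\sum_{k<m}e_k\le T_0\le4Km$, the Cauchy–Schwarz inequality gives $\sum_{k=j}^{m'-1}1/e_k\ge(m'-j)^2/(4Km)$. Multiplying the inequalities above, we get
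$$B_{j,m'}\le Cm^2\exp\big(-c(m'-j)^2/m\big).\tag{11}$$

*Step 3: some partial product is exponentially small.* Let $l\ge1$ be the first index with $\psi_l\le0$. It exists because $\psi_m=0$. By (8) and [H1],
$$\|x_0-x_m\|^2\le\|x_{l-1}-x_m\|^2+K^2T_0\le K^2(m-l+2)T_0\le4K^3m(m-l+2).$$
On the other hand, [H3] gives $m\le T_0\le2K(2+\|x_0-x_m\|)$. Therefore $m-l\ge cm$. Since $m-m'=o(m)$, we can apply (11) with $j=l+1$. We conclude that, for all large $m$, there are $0\le i<i'\le m$ with $B_{i,i'}\le\exp(-cm)$.

*Step 4: the whole product is small.* The hypotheses also hold with $\lceil\sqrt m\,\rceil$ in place of $m$. So Step 3 provides $i<i'\le\lceil\sqrt m\,\rceil$ with $B_{i,i'}\le\exp(-c\sqrt m)$. Returning to the test point $x_m$, (10) gives
$$\psi_{i'}\le B_{i,i'}\psi_i-a/4\le Cm^2\exp(-c\sqrt m)-a/4<0.$$
Thus (11) holds with $j=i'+1$, and $B_{0,m}\le K^{j+m-m'}Cm^2\exp(-cm)$. Since $j+m-m'=o(m)$, the claim follows. ∎

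A finite interval of indices on which $e_k>0$ splits into *epochs* as follows. The first epoch starts at the first index. If an epoch starts at $P$, the next one starts at the first $k>P$ with $e_k<e_P/2$.

**Proposition 6.** *Let $p\le q$, $\omega>0$ and $\vartheta\ge0$. Suppose that*

* *$e_k\ge\omega$ and $0\le u_k\le\vartheta e_k$ for $p\le k\le q$;*
* *$\varepsilon_ke_k\le\eta\omega/2$ and $u_{k+1}\le b_ku_k$ for $p\le k<q$.*

*Then $\sum_{k=p}^qu_k\le C\vartheta e_p$.*

*Proof.* Split $\{p,\dots,q\}$ into epochs. If $k$ lies in the epoch starting at $P$, Proposition 5 gives $u_k\le B_{P,k}u_P\le C\exp(-c(k-P))\,\vartheta e_P$. So each epoch contributes at most $C\vartheta e_P$. The numbers $e_P$ add up to at most $2e_p$. ∎

We now test with a minimizer. Let $H_k=F_k-f^*$ and $r_k=\psi_k(x^*)$. Fix $N\ge1$ and $R>0$ with $R\ge\sqrt{H_0}$ and $R\ge\max_{k\le N}\|x_k-x^*\|$. The sequence
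$$w_k=K\big(\sqrt{H_k}+R\,\varepsilon_k\big)$$
is nonincreasing. Since $e_k\le\sqrt{H_k}$, [H1] and [H2] give, for $k<N$,
$$|r_k|\le KRe_k,\qquad r_{k+1}\le b_kr_k-aH_k+w_ke_k.\tag{12}$$

**Proposition 7.** *For $0\le M<N$,*
$$\sum_{k=M}^{N-1}r_k^+\le CH_0^{1/4}R^{3/2}+C\sum_{k=M}^{N-1}w_ke_k.$$

*Proof.* If $e_k=0$, then $e_l=r_l=0$ for all $l\ge k$, by [H4] and [H1]. We discard such indices and split the remaining ones into epochs.

Fix an epoch $\{P,\dots,P'-1\}$. Let $\omega=e_P/2$ and $T_k=F_k-F_{P'}$, and let $\hat T_k$ be the integer power of 2 in $[T_k,2T_k)$. Put
$$\xi_k=-\omega\,\psi_k(x_{P'})/\hat T_k,\qquad W=\frac1\omega\sum_{k=P}^{P'-1}w_ke_k^2.$$
By Lemma 4, $|\xi_k|\le K^2e_k$.

Call an index $k$ of the epoch *regular* if
$$k+1<P',\qquad\hat T_{k+1}=\hat T_k,\qquad Ke_k^2\le aT_k/4,\qquad w_ke_k\le\eta R\omega.$$
The last condition implies $\varepsilon_ke_k\le\eta\omega/2$. By Lemma 4, every regular index satisfies
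$$\xi_{k+1}\ge b_k\xi_k+a\omega/8.\tag{13}$$

*Step 1: irregular indices.* The indices sharing a value $\hat T$ of $\hat T_k$ have $\sum e_k^2\le\hat T$. So at most $1+8K/a$ of them violate one of the first three conditions, and each has $e_k\le\hat T^{1/2}$. An index violating the fourth condition has $Re_k\le w_ke_k^2/(\eta\omega)$. Hence
$$R\sum_{k\text{ irregular}}e_k\le CR\sqrt{T_P}+CW.\tag{14}$$

*Step 2: one block.* The epoch splits into blocks $\{p,\dots,q\}$ in which $q$ is the only irregular index. We claim that
$$\sum_{k=p}^qr_k^+\le CRe_p+\frac C\omega\sum_{k=p}^{q-1}w_ke_k^2.\tag{15}$$

Let $t$ be the last index of the block with $\xi_t<0$, or $t=p$ if there is none. Then $\xi_k\ge0$ for $t<k\le q$. If $t>p$, then (13) shows that $\xi_k<0$ for $p\le k\le t$. With $\Lambda=8\eta R/a$, define
$$G_k=\Lambda\xi_k\quad(p\le k<t),\qquad G_k=\sum_{j=t}^{k-1}B_{j+1,k}\,w_je_j\quad(t\le k\le q).$$
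We have $G_{k+1}\ge b_kG_k+w_ke_k$ for $p\le k<q$. For $k\ge t$ this is an identity. For $k<t$ it follows from
$$b_kG_k+w_ke_k\le\Lambda(b_k\xi_k+a\omega/8)\le\Lambda\xi_{k+1}\le G_{k+1}.$$
By (12), the numbers $u_k=(r_k-G_k)^+$ therefore satisfy $u_{k+1}\le b_ku_k$ and $u_k\le CRe_k$. Proposition 6 gives $\sum_{k=p}^qu_k\le CRe_p$.

It remains to bound $\sum_kG_k^+$. For $t\le j<k\le q$ we have
$$B_{j+1,k}\le Ce_k/\omega.$$
This is clear if $k=j+1$. If $k\ge j+2$, then $\xi_{j+1}\ge0$ and (13) give $B_{j+2,k}\,a\omega/8\le\xi_k\le K^2e_k$, and we use $b_{j+1}\le K$.

Now apply Proposition 6 to $k\mapsto B_{j+1,k}$ on $\{j+1,\dots,q\}$. Since $e_{j+1}\le\sqrt{2K}\,e_j$ by [H4], we obtain $\sum_{k=j+1}^qB_{j+1,k}\le Ce_j/\omega$. Together with $r_k^+\le u_k+G_k^+$, this proves (15).

*Step 3: summation.* The first block has $e_p=e_P\le\sqrt{T_P}$. In every other block, $p-1$ is irregular and $e_p\le Ce_{p-1}$. By (14), (15) and $T_P\le H_P$, the epoch contributes at most $CR\sqrt{H_P}+CW$.

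By [H4], every $k$ in the epoch satisfies
$$\sum_{i=P}^ke_i^2\le4K\omega^2(k-P+1)\le4K\omega\sum_{i=P}^ke_i.$$
As $w_k$ is nonnegative and nonincreasing, summation by parts yields $W\le4K\sum_{k=P}^{P'-1}w_ke_k$.

Finally, [H3] gives $H_P\le2KRe_P$. The numbers $e_P$ are at most $\sqrt{H_0}$, and they at least halve from one epoch to the next. So $\sum_P\sqrt{H_P}\le CH_0^{1/4}R^{1/2}$, which completes the proof. ∎

*Proof of Theorem 3.* If $H_0=0$, the run is constant and there is nothing to prove. Otherwise let
$$U_N=H_0+\max_{k\le N}\|x_k-x^*\|^2+\sum_{k<N}H_k,$$
so that $U_0=E_0$, and take $R=\sqrt{U_N}$. Summation by parts gives $\sum_{k<N}(k+1)e_k^2\le\sum_{k<N}H_k\le U_N$. By the Cauchy–Schwarz inequality,
$$\sum_{k=M}^{N-1}\varepsilon_ke_k\le\sqrt{U_N(S_N-S_M)},\qquad\sum_{k=M}^{N-1}\sqrt{H_k}\,e_k\le\sqrt{U_NH_0}.$$
With Proposition 7 and $H_0\le U_M\le U_N$, we get
$$\sum_{k=M}^{N-1}(Kr_k^++w_ke_k)\le CU_M^{1/4}U_N^{3/4}+CU_N\sqrt{S_N-S_M}.\tag{16}$$
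From (8) and (12),
$$\tfrac12\|x_{k+1}-x^*\|^2-\tfrac12\|x_k-x^*\|^2+aH_k\le Kr_k^++w_ke_k.$$
Summing from $k=M$ and using (16), we obtain
$$U_N\le CU_M+CU_M^{1/4}U_N^{3/4}+CU_N\sqrt{S_N-S_M}.$$
By Young's inequality, there is a constant $c_0$ such that $U_N\le CU_M$ whenever $S_N-S_M\le c_0$. Also $U_{k+1}\le CU_k$ for every $k$, by [H1].

Starting from $0$, take a maximal interval on which $S$ grows by at most $c_0$, add one more index, and repeat. At most $1+S_N/c_0$ such pieces are needed to reach $N$. Hence $U_N\le C\exp(CS_N)E_0$. Since $N(f(x_N)-f^*)\le NH_N\le U_N$, the estimate follows.

Now let $S_\infty<\infty$. Then $U_N$ is bounded, so the nonincreasing sequence $H_k$ is summable and $H_k=o(1/k)$. By (16), $\sum_kr_k^+<\infty$. So (8) shows that $\|x_k-x^*\|$ converges, for every minimizer $x^*$. Weak cluster points are minimizers because $f$ is weakly lower semicontinuous, and Opial's lemma applies. ∎

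## 5 Lower bounds

### 5.1 Quadratic problems

In this section $f_1=0$ and $f(x)=\frac12\langle Qx,x\rangle$, where $Q$ is self-adjoint and $0\preceq Q\preceq LI$. Thus $x^*=0$ and $f^*=0$. Let
$$\nu_j=2^{-j}L,\qquad I_j=(\nu_{j+1},\nu_j],\qquad Q_n=\operatorname{diag}(\nu_0,\dots,\nu_n)\ \text{ on }\mathbb R^{n+1}.$$
We say that $Q$ has *all scales* if its spectral subspace for $I_j$ is nonzero for every $j\ge0$. An example is $\operatorname{diag}(\nu_0,\nu_1,\dots)$ on $\ell^2$.

**Theorem 8.** *Fix the inputs of Algorithm 1 other than $x_0$. In each case below there is a unit vector $x_0$, independent of the rule, with the stated property.*

*(i) If $S_\infty=\infty$ and $Q$ has all scales, every rule admits a run with $\|x_k\|\ge c\exp(cS_k)$ for all $k$.*

*(ii) Let $N\ge1$ and $0\le\bar\beta<1$. For $Q=Q_n$ with a suitable $n\le\log_2N+C$, every rule with $\beta_k\le\bar\beta$ admits a run with*
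$$\|x_N\|\ge c\exp(cS_N),\qquad f(x_N)\ge\frac{c\exp(cS_N)}N.$$
*Here the constants also depend on $\bar\beta$.*

*(iii) If $\varepsilon_k\equiv\varepsilon>0$ and $Q=Q_n$ with $n\ge3$, every rule admits a run with*
$$\sup_k\|x_k\|\ge c\exp\big(2^{-16}\min\{1,\varepsilon^2\}\,n\big).$$

The idea is as follows. While the method removes the component of the iterate in $I_j$, we use the permitted perturbation to enlarge the slower components. If the removed component has relative size $\phi$, the relative loss of norm is of order $\phi^2$ and the relative gain is of order $\varepsilon\phi$. Taking $\phi$ to be a small multiple of $\varepsilon$ leaves a gain of order $\varepsilon^2$ at each scale.

**The starting point.** Put $\theta_0=0$ and, for $j\ge0$,
$$\theta_{j+1}=\frac1{2\nu_j},\qquad N_j=\Big\lceil\frac{\theta_{j+1}}a\Big\rceil,\qquad\phi_j=\frac{\min\{1,\varepsilon_{N_j}\}}{128}.$$
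With $m_0=q_0=1$, define
$$m_{j+1}=m_j\sqrt{1-\phi_j^2},\qquad q_{j+1}=q_j(1+\phi_j^2),\qquad\pi_j=4\nu_j\phi_j^2q_j.$$
The sequences $\phi_j$ and $\pi_j$ are nonincreasing. Since $N_{i+1}\le2N_i$,
$$S_{N_j}\le S_{N_0}+\sum_{i<j}\varepsilon_{N_i}^2\le C+C\sum_{i<j}\phi_i^2.\tag{17}$$

Let $z_j$ be a unit vector in the spectral subspace for $I_j$, and set
$$x_0=\sum_{j<n}\phi_jm_jz_j+m_nz_n.$$
In case (i) we take $n=\infty$ and omit the last term. In that case (17) shows that $m_j\to0$. If $\Pi_j$ denotes the spectral projector for $[0,\nu_j]$, then in all cases $\|\Pi_jx_0\|=m_j$ for $j\le n$. In particular $\|x_0\|=1$.

**The run.** We measure time by a clock that accounts for the inertia:
$$t_{-1}=t_0=0,\qquad t_{k+1}-t_k=b_k(t_k-t_{k-1})+a_k.$$
Define $j(k)$ by $\theta_{j(k)}\le t_k<\theta_{j(k)+1}$. This index is nondecreasing in $k$ and is known before iteration $k$. Since $t_k\ge ak$, we have $k<N_{j(k)}$.

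While $j(k)\le n-3$, we want the algorithm to produce
$$\tilde y_k=x_k+\beta_ks_k-\alpha_k(Qx_k-v_k),\qquad v_k=\pi_{j(k)}\Pi_{j(k)}x_0.\tag{18}$$
Afterwards we take $D_k=I$ and $\tilde y_k=\hat y_k$.

**Proposition 9.** *Every rule admits a run such that, whenever $j(k)\le n-3$, relation (18) holds and*
$$\|x_k\|\ge\frac12\exp\Big(\frac14\sum_{i<j(k)}\phi_i^2\Big).\tag{19}$$

*Proof.* We argue by induction. Suppose that (18) holds at all iterations before $k$ and that $j=j(k)\le n-3$.

*Step 1: the slow components.* A recursion $y_{l+1}-y_l=b_l(y_l-y_{l-1})+a_l\zeta_l$ with $y_{-1}=y_0$ has the solution
$$y_l=y_0+\sum_{i<l}W_{i,l}\zeta_i,\qquad W_{i,l}=a_i\sum_{r=i+1}^lB_{i+1,r}.$$
The weights $W_{i,l}$ are nonnegative and nondecreasing in $l$, and $t_l=\sum_{i<l}W_{i,l}$. Let $p_{-1}=1$ and $p_l=1+\sum_{i<l}W_{i,l}\pi_{j(i)}$. This sequence is nondecreasing.

By (18), for $l\le k$ we have $x_l=X_l(Q)x_0$, where $X_l$ is a bounded Borel function satisfying
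$$X_l(\nu)=p_l-\nu\sum_{i<l}W_{i,l}X_i(\nu),\qquad0\le\nu\le\nu_j.\tag{20}$$
For these $\nu$ we have $\nu t_l\le\frac12$. So induction on $l$ gives
$$\tfrac12p_l\le X_l(\nu)\le p_l,\qquad0\le\nu\le\nu_j,\quad l\le k.\tag{21}$$

*Step 2: growth.* Let $\pi(t)=\pi_i$ on $[\theta_i,\theta_{i+1})$. As $\pi$ is nonincreasing, for $l<k$,
$$p_{l+1}-p_l=\sum_{i\le l}(W_{i,l+1}-W_{i,l})\pi_{j(i)}\ge\pi_{j(l)}(t_{l+1}-t_l)\ge\int_{t_l}^{t_{l+1}}\pi(t)\,dt.$$
Since $\theta_{i+1}-\theta_i\ge1/(4\nu_i)$, we get $p_k\ge1+\sum_{i<j}\phi_i^2q_i=q_j$. By (21), $\|x_k\|\ge\frac12q_jm_j$. This implies (19), because $(1+u)\sqrt{1-u}\ge\exp(u/4)$ for $0\le u\le2^{-14}$.

*Step 3: the perturbation is small.* Put $\Gamma=\nu_jp_k\phi_jm_j/16$. Since $k<N_j$ and $q_j\le p_k$,
$$\|v_k\|=\pi_jm_j\le64\phi_j\Gamma\le\tfrac12\min\{1,\varepsilon_k\}\,\Gamma.\tag{22}$$
We claim that, for every choice of $\alpha_k$ and $\beta_k$,
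$$\|Qx_k\|\ge\Gamma,\qquad\|\beta_ks_k-\alpha_kQx_k\|\ge\alpha_k\Gamma.\tag{23}$$
The first inequality follows from (21) on $I_j$.

For the second, write $\beta_ks_k-\alpha_kQx_k=\Psi(Q)x_0$. By (20), on $[0,\nu_j]$,
$$\Psi(\nu)=Y-\nu\sum_{i\le k}\omega_iX_i(\nu),$$
where $Y=\beta_k(p_k-p_{k-1})$, $\omega_k=\alpha_k$, and $\omega_i=\beta_k(W_{i,k}-W_{i,k-1})\ge0$ for $i<k$. Let $Z=\sum_{i\le k}\omega_ip_i\ge\alpha_kp_k$. By (21),
$$\Psi\le Y-\nu_jZ/4\ \text{ on }I_j,\qquad\Psi\ge Y-\nu_jZ/8\ \text{ on }[0,\nu_{j+3}].$$
Hence $|\Psi|\ge\nu_jZ/16$ on the whole of at least one of these two sets. The corresponding components of $x_0$ have norms $\phi_jm_j$ and $m_{j+3}\ge\phi_jm_j$. This proves (23).

*Step 4: the step is admissible.* If $v_k=0$, take $D_k=I$ and $\tilde y_k=\hat y_k$. Otherwise there are two cases.

Suppose that $\varepsilon_k=\mu_k-1$. Let $\kappa=\|v_k\|/\|Qx_k\|$. Let $J$ be a Householder reflection, or the identity, mapping $Qx_k/\|Qx_k\|$ to $v_k/\|v_k\|$. By (22) and (23),
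$$\kappa\le\tfrac12\min\{1,\mu_k-1\}\le1-1/\mu_k.$$
So $D_k=(I-\kappa J)^{-1}$ belongs to $\mathcal M_{\mu_k}$, and it does not depend on $\alpha_k,\beta_k$. Since $D_k^{-1}Qx_k=Qx_k-v_k$, the exact point $\tilde y_k=\hat y_k$ satisfies (18).

Suppose instead that $\varepsilon_k=\sqrt{\tau_k}$, and take $D_k=I$. Then $h_k(y)=(\|y-\hat y_k\|^2-\|x_k-\hat y_k\|^2)/(2\alpha_k)$, so (5) is equivalent to
$$\|\tilde y_k-\hat y_k\|^2\le\frac{\tau_k}{2+\tau_k}\,\|\beta_ks_k-\alpha_kQx_k\|^2.$$
By (22), (23) and $\frac14\min\{1,\tau_k\}\le\tau_k/(2+\tau_k)$, this holds for $\tilde y_k=\hat y_k+\alpha_kv_k$, which is the point (18). ∎

*Proof of Theorem 8.* Since $k<N_{j(k)}$, (17) and (19) give $\|x_k\|\ge c\exp(cS_k)$ whenever $j(k)\le n-3$. With $n=\infty$ this is (i).

In case (ii), $t_k\le k\alpha_{\max}/(1-\bar\beta)$. Let $n\ge3$ be the least integer with $\theta_{n-2}>N\alpha_{\max}/(1-\bar\beta)$. Then $j(N)\le n-3$, $n\le\log_2N+C$ and $\nu_n\ge c/N$. It remains to note that $f(x_N)\ge\frac12\nu_n\|x_N\|^2$.

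In case (iii), $t_{k+1}\le(1+\beta_{\max})t_k+\alpha_{\max}$, so $j(k+1)\le j(k)+C$. As $t_k\to\infty$, the last $k$ with $j(k)\le n-3$ has $j(k)\ge n-C$. Now apply (19). ∎

The two bounds together give the threshold.

**Corollary 10.** *Fix $L>0$ and the inputs of Algorithm 1 other than $x_0$, with $\mu_k$ and $\tau_k$ nonincreasing. Consider all problems satisfying [A1]–[A3]. The following statements are equivalent.*

*(a) $\sum_k\big((\mu_k-1)^2+\tau_k\big)/(k+1)<\infty$.*

*(b) Every run in every Hilbert space converges weakly to a minimizer.*

*(c) There is a number $C_*$ such that all runs in all spaces $\mathbb R^n$ satisfy $\|x_k-x^*\|^2\le C_*E_0$ for all $k$.*

*(d) There is a number $C_*$ such that all runs in all spaces $\mathbb R^n$ satisfy $f(x_k)-f^*\le C_*E_0/k$ for all $k\ge1$.*

*Proof.* Statement (a) means that $S_\infty<\infty$, so it implies the others by Theorem 3. If it fails, Theorem 8(i) gives an unbounded run, which contradicts (b). Theorem 8(ii) with $\beta_k=0$ contradicts (c) and (d), since $E_0\le1+L/2$ there. ∎

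For example, let $\mu_k=1+(\log(k+2))^{-p}$ and $\tau_k=(\log(k+2))^{-q}$ with $p,q\ge0$. Then (b)–(d) hold if and only if $p>1/2$ and $q>1$.

### 5.2 Image deblurring with fixed bounds

Let $A$ be the convolution on $L^2(\mathbb R^2)$ with a nonnegative integrable kernel of unit mass. The Fourier multiplier of $Q=A^*A$ is even and continuous, attains its maximum 1 at the origin, and vanishes at infinity. Hence $Q$ has all scales, with $L=1$. The deblurring objective $\frac12\|Ax-A\bar x\|^2$ is a translate of the quadratic above, so Theorem 8(i) applies to it.

**Corollary 11.** *Let $\mu_k\equiv\mu$ and $\tau_k\equiv\tau$, with $\mu>1$ or $\tau>0$. There is $p<1$ with the following property. For every such blur $A$ there is an image $\bar x$ of unit norm for which every rule admits a run on $f(x)=\frac12\|Ax-A\bar x\|^2$, started at $0$, such that $\|x_k\|\to\infty$ and $f(x_k)$ is not $O(k^{-p})$.*

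*Proof.* Let $-\bar x$ be the starting point given by Theorem 8(i), and translate the run by $\bar x$. Since $S_k\ge\varepsilon_0^2\log k$, there is a constant $c_1$ with $\|x_k-\bar x\|\ge ck^{c_1}$.

Fix $p\in(0,1)$ with $(1-p)/2<c_1$, and suppose that $f(x_k)=O(k^{-p})$. By (7),
$$\Phi_k-\Phi_{k+1}\ge2\chi\|s_{k+1}\|^2=\frac{4\chi}\gamma\big(\Phi_{k+1}-f(x_{k+1})\big).$$
So $\Phi_{k+1}$ is at most a fixed strict convex combination of $\Phi_k$ and $f(x_{k+1})$, whence $\Phi_k=O(k^{-p})$. The same inequality gives $\sum_{k=N}^{2N-1}\|s_{k+1}\|\le C\sqrt{N\Phi_N}$. Summing over dyadic intervals yields $\|x_k\|=O(k^{(1-p)/2})$, a contradiction. ∎

**Remark 12.** The finite dimensional problems in Theorem 8 are strongly convex quadratics. They satisfy all the hypotheses of [4, Theorem 13], so their runs do converge. By part (iii), for fixed $\mu>1$ or $\tau>0$, any bound on the iterates that holds for all such problems with given $L$ and initial distance must grow at least exponentially with the dimension. This is so for every rule.

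## 6 Conclusions and future work

For nonincreasing bounds on the metric and on the relative error, the series $\sum_k\varepsilon_k^2/(k+1)$ governs the dimension-free behaviour of Phila on convex problems. If it converges, the classical guarantees hold for all admissible steplengths and inertial parameters. If it diverges, no rule for these parameters keeps all runs bounded in Hilbert space.

Three questions remain open here. The constants in the two exponents are far apart, and we have not tried to match them. Our metrics are rank-one modifications of a multiple of the identity, so the threshold might differ for diagonal scalings. Finally, both proofs use the monotonicity of $\varepsilon_k$, and we make no claim about irregular schedules.

## A Proof of Lemma 1

Condition (5) gives $(1+\tau_k/2)\Delta_k\le h_k(\hat y_k)\le h_k(x_k)=0$. Hence $\Delta_k\le0$ and $h_k(\hat y_k)\ge-C\rho_k^2$. By strong convexity,
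$$\|y-\hat y_k\|^2\le2\mu_0\alpha_{\max}\big(h_k(y)-h_k(\hat y_k)\big).$$
The choices $y=x_k$ and $y=\tilde y_k$ prove the rest of (6).

For $\lambda\in(0,1]$, the descent lemma, the convexity of $f_1$ and Young's inequality give
$$\varphi_k(\lambda)\le f(x_k)+\lambda\Delta_k+\lambda\frac{\beta_k}{\alpha_k}\langle s_k,D_kd_k\rangle+\frac{L+\gamma}2\lambda^2\|d_k\|^2\le\Phi_k-\lambda\rho_k^2+C\lambda^2\rho_k^2.$$
So the test in STEP 4 is passed as soon as $C\delta^i\le1-\sigma$. The accepted value therefore satisfies $\delta^i\ge\lambda_{\min}:=\min\{1,\delta(1-\sigma)/C\}$. Since $\lambda_k\ge\delta^i$ and $\Phi_{k+1}=\min\{\varphi_k(\delta^i),\varphi_k(1)\}$, (7) follows. ∎
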